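# When Can Old Data Remove the Variance of Off-Policy Evaluation? A Szegő Theorem for a Randomly Thinned Past

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonstationary off-policy evaluation, old data can enter a difference estimator through a reward prediction without causing bias. We ask how small the variance can become as old data accumulates. Each context-action pair is logged in only a random fraction $q$ of the past intervals, so the answer depends on predicting a time series from a randomly thinned past. We prove a Szegő–Kolmogorov formula for this problem: to leading order on the logarithmic scale, the prediction error is the geometric mean of the largest $q$-fraction of the spectral density. The formula gives a sharp threshold for every spectral measure. Let $b$ be the measure of the set where the density is positive. The variance can be driven to zero if $q>b$, and in the worst case no estimator has vanishing error if $q<b$. Above the threshold, white noise of small variance $\eta$ leaves a variance of $\eta^{1-b/q+o(1)}$.

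## 1 INTRODUCTION

Off-policy evaluation (OPE) estimates the value of a target policy from the logs of another policy. When rewards drift, pooling old logs with new ones lowers variance and creates bias (Jagerman et al., 2019). Liu et al. (2023) avoid this trade-off with tools from survey sampling. They treat context-action pairs as a finite population, and use old logs only to predict current rewards inside a difference estimator. Their analysis conditions on the old data and takes the prediction as given, so it does not say how much the old data is worth. Their simulated rewards are noisy sine waves, which suggests describing the drift by its spectrum.

If every pair were logged in every interval, the best prediction error would be given by the Szegő–Kolmogorov formula. Less is known for an incomplete past. Exact formulas cover finitely many missing values (Bondon, 2002; Pourahmadi et al., 2007). Kalman filtering with random losses covers finite-dimensional state spaces (Sinopoli et al., 2004). When the spectrum lies in one interval, recovery from irregular samples is classical (Beutler, 1966; Beurling and Malliavin, 1967).

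For more general frequency sets, Landau (1967) gave a necessary density for stable sampling. Sufficiency is known for specially constructed sampling sets (Olevskii and Ulanovskii, 2008), and for determinantal samples adapted to the spectrum (Lyons, 2003). Those samples extend in both time directions. The closest work is that of Tulino et al. (2007, 2010) on Gaussian channels with erasures, where $\min(q,b)$ appears as the slope of a mean log-determinant. Their method is asymptotic freeness, which is available when the spectral values are randomly arranged. A mean log-determinant also does not determine the prediction error of a typical history.

We determine that error for an arbitrary fixed spectrum, using only past samples taken independently at random. To our knowledge, the formula (Theorem 3) and the threshold (Theorem 4) are new in this generality. The proof combines an area identity with a concentration argument, a strategy that Kudekar et al. (2017) used for Reed–Muller codes. Their argument relies on a doubly transitive symmetry group, which a time series lacks. We use a frequency shift instead, to show that no single observation matters much.

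## 2 PROBLEM SETUP

**Notation.** Contexts and actions are finite. For a unit $u=(s,a)$, let $c_u=P(s)\pi(a|s)$ and $p_u=P(s)\pi_b(a|s)$, where $P$ is the context distribution, $\pi$ the target policy and $\pi_b$ the behavior policy. Sums and maxima over $u$ run over units with $c_u>0$, for which we assume $0<p_u<1$.

In interval $t$ the reward function is $r_t$ and the policy value is $J_t=\sum_u c_ur_t(u)$. The dataset $D_t$ holds $n$ independent draws from $p$ with their rewards. The draws are independent across intervals and independent of the rewards. Thus $u$ appears in each interval independently with probability
$$q_u=1-(1-p_u)^n .$$

**Nonstationary rewards.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $e_t(x)=e^{2\pi itx}$. The drift of unit $u$ is described by a finite measure $\mu_u$ on $\mathbb T$, through
$$\mathrm E[r_t(u)r_{t+j}(u)]=\int e_j\,d\mu_u .$$
Constant levels and periodic effects are atoms of $\mu_u$. We assume nothing else about the law of the rewards, and different units may be dependent.

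For a measure $\mu$ we write $\mu=f\,dx+\mu_{\rm sing}$ and call $b=|\{f>0\}|$ its *bandwidth*. Here $|\cdot|$ is Lebesgue measure. We write $\phi^*$ for the decreasing rearrangement of a function $\phi$ on $(0,1)$.

**Risk.** The current interval is $0$, and the old data is $D_{-B},\dots,D_{-1}$. An estimator of $J_0$ is *conditionally unbiased* if its mean over the draws in $D_0$ is $J_0$ for all rewards and all old data. Its *risk* is its mean squared error, conditional on which units were logged in each old interval.

## 3 BACKGROUND

### 3.1 The Difference Estimator

Let $\hat r$ be a prediction built from old data, and let $I_u$ indicate that $u$ appears in $D_0$. The difference estimator (Cassel et al., 1976) is
$$\hat J=\sum_u c_u\Big[\hat r(u)+\frac{I_u}{q_u}\big(r_0(u)-\hat r(u)\big)\Big]. \tag{1}$$
It is conditionally unbiased for any $\hat r$. It differs from the version in Liu et al. (2023) only in counting a repeated unit once.

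### 3.2 Prediction from a Complete Past

For a set of lags $T\subset\mathbb Z\setminus\{0\}$, the best linear prediction error is
$$d(\mu,T)=\inf\Big\{\int|1-Q|^2d\mu:\ Q\in\operatorname{span}\{e_t:t\in T\}\Big\}.$$
We identify a density $f$ with the measure $f\,dx$. Let $\Gamma^K(\mu)$ be the Gram matrix of $e_1,\dots,e_K$ in $L^2(\mu)$.

We use two classical theorems (Simon, 2005, Chapters 2 and 6). The Szegő–Kolmogorov formula states that for every finite $\mu$,
$$d(\mu,\mathbb Z_{<0})=\lim_{K\to\infty}\big(\det\Gamma^K(\mu)\big)^{1/K}=\exp\int\log f . \tag{2}$$
The strong Szegő theorem states that for real Lipschitz $\psi$, the sequence $\log\det\Gamma^K(e^\psi)-K\int\psi$ increases to $\sum_{j\ge1}j|\hat\psi(j)|^2$. If $\psi$ is $L$-Lipschitz, this gives
$$\log\det\Gamma^K(e^\psi)\le K\int\psi+L^2 . \tag{3}$$

## 4 OPE ESTIMATORS WITH A THINNED PAST

The question we address is the following.

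*With a fixed number of samples per interval, how small can old data make the variance?*

This section reduces the question to a prediction problem. All proofs are in Appendix A.

### 4.1 The Best Proxy Value

Let $\Lambda\subset\mathbb Z$ contain each integer independently with probability $q$, and define the random prediction errors
$$v_B(\mu)=d\big(\mu,\Lambda\cap[-B,-1]\big),\qquad v(\mu)=\lim_{B\to\infty}v_B(\mu)=d(\mu,\Lambda\cap\mathbb Z_{<0}).$$
For unit $u$, we take $\Lambda$ to be the set of intervals in which $u$ was logged, so that $q=q_u$. Put
$$V_B=\sum_u\frac{1-q_u}{q_u}\,c_u^2\,v_B(\mu_u),\qquad V_\infty=\lim_{B\to\infty}V_B .$$
The next result is the bound of Godambe and Joshi (1965), applied conditionally on the old data.

**Theorem 1 (Reduction to prediction).** *Let $\hat r(u)$ be the best linear predictor of $r_0(u)$ from the logged old rewards of $u$.*

1. *The risk of (1) is at most $2V_B$. It equals $V_B$ if $\mathrm E[r_t(u)r_{t'}(u')]=0$ whenever $u\ne u'$.*
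2. *If the units have independent centered Gaussian rewards, every conditionally unbiased estimator has risk at least $V_B$. Every estimator, biased or not, has risk at least $(\min_uq_u)V_B$.*

Hence $V_B$ is, within a factor of two, the minimax risk of conditionally unbiased estimation given the spectra.

### 4.2 Proxies with Fixed Coefficients

The best predictor has coefficients that depend on when the unit was logged. Liu et al. (2023) try autoregressive features whose coefficients do not. A unit-level version of that idea is
$$\hat r_t=\sum_{j=1}^B\beta_jG_{t-j},\qquad G_t=\hat r_t+\frac{\mathbf 1\{t\in\Lambda\}}{q}(r_t-\hat r_t), \tag{4}$$
started with $\hat r_t=0$ for $B$ intervals. Here $G_t$ is the bracketed term of (1). The following is a spectral form of a calculation familiar from control over lossy links (Sinopoli et al., 2004; Elia, 2005).

**Theorem 2 (Fixed coefficients).** *Let $b>0$ and $0<q<1$. The infimum of $\lim_t\mathrm E(G_t-r_t)^2$ over $B$ and $\beta$ is the unique $\lambda>0$ with*
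$$\int\log(1+f/\lambda)=\log\frac1{1-q}.$$

These recursions therefore keep a positive variance whenever $b>0$. The best predictor behaves differently.

## 5 THEORETICAL ANALYSIS

Write
$$m_q(\phi)=\frac1q\int_0^q\phi^*(x)\,dx$$
for the mean of the largest $q$-fraction of the values of $\phi$. Formula (2) says that $\log v=m_1(\log f)$ when $q=1$. Our main result extends it to all $q$.

**Theorem 3 (Szegő formula for a thinned past).** *Let $\mu$ be a finite measure and $0<q\le1$.*

1. *Almost surely $v(\mu)=v(f)$. Moreover, $\mathrm E\log v(\mu)\le m_q(\log f)$.*
2. *If $\log f$ is integrable, then for every $L\ge2$ and every real $L$-Lipschitz function $\psi$ on $\mathbb T$,*
$$\mathrm E\big|\log v(\mu)-m_q(\log f)\big|\le\frac{2\|\log f-\psi\|_1+5(L^2\log L)^{1/3}}{q}.$$
3. *If finite measures $\mu_M$ have densities with $M^{-1}\log f_M\to\phi$ in $L^1(\mathbb T)$ as $M\to\infty$, then*
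$$\mathrm E\big|M^{-1}\log v(\mu_M)-m_q(\phi)\big|\to0 .$$

The error in part 2 grows sublinearly in $L$. As a result, for spectra with a wide dynamic range, the leading term depends neither on where the frequencies lie nor on which intervals were logged.

**Theorem 4 (Threshold).** *Let $\mu$ be a finite measure with bandwidth $b$, and let $0<q<1$.*

1. *If $q>b$, then $v(\mu)=0$ almost surely. If $q<b$, then*
$$\mathrm Ev(\mu)\ge\frac1{1-q}\int_q^1f^*>0 .$$
2. *As $\eta\downarrow0$,*
$$\frac{\log v(\mu+\eta\,dx)}{\log\eta}\to\Big(1-\frac bq\Big)_+\quad\text{in mean.}$$
3. *If $\mu$ is carried by a compact set of measure less than $q$, then $\limsup_{B}B^{-1}\log v_B(\mu)<0$ almost surely.*

In parts 1 and 2, the set $\{f>0\}$ may be any measurable set, including one that is dense in $\mathbb T$. For $q=1$, the exponent $1-b$ follows directly from (2), and was used by Lapidoth (2005).

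The bound on $\mathrm E\log v$ alone would not give Theorem 4. It is compatible with perfect prediction for a fraction $1-b/q$ of histories and poor prediction for the rest. The concentration in Theorem 3 excludes this.

**Corollary 1 (The value of old data).** *Let $\rho=\max_ub_u/q_u$.*

1. *If $\rho<1$, then $V_B\to0$ almost surely and in mean.*
2. *If $\rho>1$, then $\mathrm EV_B\ge\sum_uc_u^2q_u^{-1}\int_{q_u}^1f_u^*>0$ for every $B$.*
3. *If each $\mu_u$ is replaced by $\mu_u+\eta\,dx$, then $\log V_\infty/\log\eta\to(1-\rho)_+$ in probability as $\eta\downarrow0$.*

**Unknown spectra.** For bounded rewards, the limit can be reached without knowing the spectra or choosing a window. The rewards may even be a fixed sequence. We aggregate predictors in the manner of Györfi and Lugosi (2002), with no claim of computational efficiency.

**Corollary 2.** *There is a single rule for forming $\hat r$ from $D_1,\dots,D_{k-1}$ with the following property. Suppose the rewards lie in $[0,1]$ and, for all $u$ and $j\ge0$,*
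$$\frac1K\sum_{t=1}^K\mathrm E[r_t(u)r_{t+j}(u)]\to\int e_j\,d\mu_u .$$
*Then the conditionally unbiased estimators (1) satisfy*
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathrm E(\hat J_k-J_k)^2\le2\,\mathrm EV_\infty .$$
*In particular, the average squared error tends to zero if $\rho<1$.*

## 6 EXAMPLES

**Noisy sine waves.** Suppose a reward is a constant plus a sine wave plus white noise of variance $\eta$, the basic form simulated by Liu et al. (2023). Then $f=\eta$, and Theorem 3 gives $v=\eta$ for every $q>0$. In the long run the wave costs nothing, however rarely the unit is logged. A proxy that averages over a long window keeps the whole variance of the wave.

**Slow drift.** Suppose all periods exceed 50 intervals and the density is positive on that band, so that $b=0.04$. Take many equally likely contexts, uniform logging over 19 actions and $n=\alpha|\mathcal S|$, as in their MovieLens design. Then $q\approx1-e^{-\alpha/19}$, and the threshold is $\alpha\approx0.78$. For this hypothetical spectrum, their two sample sizes $\alpha=0.1$ and $\alpha=1$ fall on opposite sides. At $\alpha=1$ the noise exponent is only about $0.22$, so a little noise removes much of the gain.

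**Choosing the behavior policy.** The condition $q_u>b_u$ is equivalent to $p_u>1-(1-b_u)^{1/n}$. For large $n$, each unit therefore needs about $\log\frac1{1-b_u}$ expected draws per interval. Unlike Neyman allocation, this requirement involves neither the amplitude of the drift nor the size of the positive target probabilities.

## 7 EXTENSION TO REINFORCEMENT LEARNING

Consider a finite MDP of horizon $H$ with fixed, known transitions and drifting, step-dependent rewards. Each interval logs $n$ trajectories. Take the units to be $u=(h,s,a)$, and let $c_u$ and $p_u$ be the probabilities of visiting $(s,a)$ at step $h$ under $\pi$ and $\pi_b$.

The lower bounds of Theorem 1 do not use the dependence among the $I_u$, so they are unchanged. The upper bound applies at each step, and Cauchy–Schwarz over the steps gives $2HV_B$. Corollary 1 then holds as stated.

## 8 CONCLUSION

Old data can remove all the variance of a conditionally unbiased estimator when every unit is logged at a rate above its bandwidth. In the worst case it cannot when some unit is logged below that rate. Both facts come from a prediction theory for randomly thinned pasts that needs no regularity of the spectrum.

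We have not decided whether $v=0$ in the critical case $q=b<1$. The noise exponent describes typical histories, and rare long gaps may make the expected variance larger. Our lower bounds are worst-case given the spectra, so context features that couple the units may allow further gains.

## A TECHNICAL DETAILS

We use the following facts, which follow directly from the definition of $d$.

- It is increasing and homogeneous in $\mu$, and decreasing in $T$.
- For a constant density $c$, we have $d(c,T)=c$.
- We have $d(\mu,T\cap[-B,B])\downarrow d(\mu,T)$ as $B\to\infty$, and $d(\mu+\eta\,dx,T)\downarrow d(\mu,T)$ as $\eta\downarrow0$.

Hilbert space duality gives
$$d(\mu,T)=\max\Big\{\Big|\int g\,d\mu\Big|^2:\ \|g\|_{L^2(\mu)}\le1,\ g\perp e_t\text{ for all }t\in T\Big\}. \tag{5}$$
We also use the standard formula
$$q\,m_q(\phi)=\inf_{c\in\mathbb R}\Big[qc+\int(\phi-c)_+\Big]. \tag{6}$$
It implies $q|m_q(\phi)-m_q(\psi)|\le\|\phi-\psi\|_1$.

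A subscript $p$ on $\mathrm E$, $\Pr$ or $\operatorname{Var}$ means that $\Lambda$ has density $p$. The default is $q$. If $X(\Lambda)$ depends on finitely many sites and $\Delta_j=X(\Lambda\cup\{j\})-X(\Lambda\setminus\{j\})$, then
$$\frac d{dp}\mathrm E_pX=\sum_j\mathrm E_p\Delta_j,\qquad \operatorname{Var}_pX\le p(1-p)\sum_j\mathrm E_p\Delta_j^2 . \tag{7}$$
The identity is the chain rule. The inequality is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1).

Finally, we define the two-sided errors
$$w(\mu)=d(\mu,\Lambda\setminus\{0\}),\qquad w_B(\mu)=d\big(\mu,(\Lambda\setminus\{0\})\cap[-B,B]\big).$$
Note that $w\le v$.

### A.1 Proof of Theorem 1

Condition throughout on which units were logged in the old intervals. Let $\varepsilon_u=r_0(u)-\hat r(u)$, so that $\mathrm E\varepsilon_u^2=v_B(\mu_u)$. With $x_u=c_u\varepsilon_u/q_u$,
$$\hat J-J_0=\sum_ux_u(I_u-q_u).$$

*Part 1.* Distinct $I_u$ are negatively correlated, because $1-p_u-p_{u'}\le(1-p_u)(1-p_{u'})$. Given the rewards, split the sum by the sign of $x_u$. Each half has variance at most the sum of the variances of its terms. The total variance is therefore at most $2\sum_ux_u^2q_u(1-q_u)$, whose mean is $2V_B$. Under the orthogonality assumption, $\mathrm E[x_ux_{u'}]=0$ for $u\neq u'$, and the risk is exactly $V_B$.

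*Part 2.* Given the old data, the $\varepsilon_u$ are independent and centered, with variances $v_B(\mu_u)$. Write a conditionally unbiased estimator of finite risk as $\hat J+Z$.

Unbiasedness gives $\mathrm E[Z\varepsilon_u]=0$. When $I_u=0$, the estimator does not see $\varepsilon_u$, so $\mathrm E[Z(1-I_u)\varepsilon_u]=0$. Hence $\mathrm E[ZI_u\varepsilon_u]=0$ as well, and $Z$ is orthogonal to $\hat J-J_0$. The risk is $V_B+\mathrm EZ^2$.

For an arbitrary estimator, the variance of $J_0$ given all the data is $\sum_u(1-I_u)c_u^2v_B(\mu_u)$. Its mean is at least $(\min_uq_u)V_B$. ∎

### A.2 Proof of Theorem 2

Let $\kappa=(1-q)/q$, $a=1-\sum_j\beta_je_{-j}$ and $\xi_t=G_t-r_t$. Given the rewards, the $\xi_t$ are martingale differences. They are therefore uncorrelated with each other and with the rewards. After the initial intervals,
$$\mathrm E\xi_t^2=\kappa\,\mathrm E(r_t-\hat r_t)^2=\kappa\Big(\int|a|^2d\mu+\sum_j\beta_j^2\,\mathrm E\xi_{t-j}^2\Big).$$
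Since $b>0$, we have $\int|a|^2d\mu>0$. The limit is thus $\kappa\int|a|^2d\mu\,/\,(1-\kappa\|\beta\|^2)$ if $\kappa\|\beta\|^2<1$, and infinite otherwise.

Since $\int|a|^2dx=1+\|\beta\|^2$, the limit is below a given $\ell>0$ exactly when
$$\int|a|^2\,d(\mu+\ell\,dx)<\frac{\ell}{1-q}.$$
By (2), some $B$ and $\beta$ achieve this exactly when $\int\log(1+f/\ell)<\log\frac1{1-q}$. Real coefficients suffice because $\mu$ is symmetric. The integral decreases continuously and strictly from $\infty$ to $0$ as $\ell$ grows, which proves the claim. ∎

### A.3 Proof of Theorem 3

Write $\Gamma=\Gamma^K$, and let $\Gamma_\Lambda$ be its principal submatrix on $\Lambda\cap[1,K]$.

**Lemma 1 (Comparison).** *If $\mu_1\le\mu_2$ and $\int\log f_1>-\infty$, then*
$$q\,\mathrm E\log\frac{v(\mu_2)}{v(\mu_1)}\le\int\log\frac{f_2}{f_1}.$$

*Proof.* Let $\mu$ be either measure. By (2), every $v_B(\mu)$ lies between $\exp\int\log f>0$ and $\mu(\mathbb T)$. Gram–Schmidt in increasing order of time gives
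$$\frac1K\mathrm E\log\det\Gamma_\Lambda(\mu)=\frac qK\sum_{B=0}^{K-1}\mathrm E\log v_B(\mu)\ \longrightarrow\ q\,\mathrm E\log v(\mu). \tag{8}$$

Now orthogonalize the elements of $\Lambda\cap[1,K]$ first and the remaining elements afterwards. This writes $\det\Gamma/\det\Gamma_\Lambda$ as a product of squared distances, each increasing in $\mu$. Hence
$$\frac{\det\Gamma_\Lambda(\mu_2)}{\det\Gamma_\Lambda(\mu_1)}\le\frac{\det\Gamma(\mu_2)}{\det\Gamma(\mu_1)}. \tag{9}$$
Take logarithms and expectations, divide by $K$, and apply (8) and (2). ∎

The identity in the next lemma is the analogue of the area theorem for erasure channels (Ashikhmin et al., 2004).

**Lemma 2 (Area identity and trace bound).** *If $\log f$ is bounded, then*
$$q\,\mathrm E_q\log v(f)=\int_0^q\mathrm E_p\log w(f)\,dp .$$
*For any density $0\le f\le c$,*
$$(1-p)\,\mathrm E_pw(f)\ge\int f-cp .$$

*Proof.* For $1\le t\le K$, let $d_t$ be the squared distance in $L^2(f)$ from $e_t$ to the span of $\{e_s:s\in\Lambda\cap[1,K],\ s\ne t\}$. If $B<t\le K-B$, then $d_t$ lies between the values of $w$ and $w_B$ for the shifted set $\Lambda-t$. Letting $K\to\infty$ and then $B\to\infty$ shows that $K^{-1}\sum_t\mathrm E_pd_t\to\mathrm E_pw$. When $\log f$ is bounded, the same holds for the logarithms, boundedly in $p$.

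By (7), $\frac d{dp}\mathrm E_p\log\det\Gamma_\Lambda=\sum_t\mathrm E_p\log d_t$. Integrate over $[0,q]$, divide by $K$ and use (8). This proves the identity.

For the bound, let $(g_i)$ be an orthonormal basis of the span of $\{e_s:s\in\Lambda\cap[1,K]\}$. Bessel's inequality gives $\sum_t|\langle g_i,e_t\rangle|^2\le\int|g_i|^2f^2\le c$. Therefore
$$\sum_{t\in[1,K]\setminus\Lambda}d_t=K\int f-\sum_i\sum_{t=1}^K|\langle g_i,e_t\rangle|^2\ge K\int f-c\cdot\#(\Lambda\cap[1,K]).$$
Since $d_t$ is independent of the event $t\in\Lambda$, taking expectations and dividing by $K$ completes the proof. ∎

**Lemma 3 (No observation matters much).** *Let $\log f$ be $L$-Lipschitz with $L\ge2$. For every $T\subset\mathbb Z\setminus\{0\}$ and $j\ne0$,*
$$d(f,T)\le L^2\,d(f,T\cup\{j\}).$$
*Consequently, if $X$ is the logarithm of any of $v_B(f)$, $w_B(f)$, $v(f)$, $w(f)$, then*
$$\int_0^1\operatorname{Var}_p(X)\,dp\le\tfrac14L\log L .$$

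*Proof.* Put $\|h\|^2=\int|h|^2/f$. Substituting $h=gf$ in (5) gives
$$1/d(f,T)=\min\{\|h\|^2:\ \hat h(0)=1,\ \hat h|_T=0\}.$$
Let $h$ be a minimizer, set $\alpha=1/(L|j|)$, and define
$$h_1(x)=\frac{h(x)-e^{2\pi ij\alpha}h(x-\alpha)}{1-e^{2\pi ij\alpha}},\qquad\text{so that}\qquad \hat h_1(t)=\hat h(t)\,\frac{1-e^{2\pi i(j-t)\alpha}}{1-e^{2\pi ij\alpha}} .$$
Then $\hat h_1(0)=1$, and $\hat h_1$ vanishes on $T\cup\{j\}$. The denominator has modulus $2\sin(\pi/L)\ge4/L$. Since $L\alpha\le1$, we have $\|h(\cdot-\alpha)\|^2\le e\|h\|^2$. Thus
$$\|h_1\|\le\tfrac L4(1+\sqrt e)\|h\|\le L\|h\|,$$
which is the first claim.

For finite $B$, the first claim gives $-2\log L\le\Delta_j\le0$. By (7),
$$\operatorname{Var}_pX\le-\tfrac12\log L\cdot\frac d{dp}\mathrm E_pX .$$
The variable $X$ lies between the minimum and maximum of $\log f$, which differ by at most $L/2$. Integrating over $p$ proves the bound for finite $B$. Bounded convergence extends it to $v$ and $w$. ∎

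**Lemma 4 (Lipschitz spectra).** *Let $\psi$ be $L$-Lipschitz with $L\ge2$, and put $R=(L^2\log L)^{1/3}$. Then*
$$q\,\mathrm E\big|\log v(e^\psi)-m_q(\psi)\big|\le5R .$$

*Proof.* We first record a bound that holds for every density $f$. Lemma 1 with $\mu_1=e^c$ and $\mu_2=\max(f,e^c)$ gives $q\,\mathrm E\log v(f)\le qc+\int(\log f-c)_+$. By (6),
$$\mathrm E_q\log v(f)\le m_q(\log f)\qquad\text{for all }0<q\le1. \tag{10}$$

Now let $f=e^\psi$. By homogeneity we may assume $0\le\psi\le L/2$, so that $0\le\log w\le\log v\le L/2$. Set $\delta=(\log L/L)^{1/3}<1$. Then $R=\delta L$, and the bound in Lemma 3 equals $\delta R^2/4$. Also $R\ge1$ and $2/\delta=2\sqrt{R/\log L}\le e^R$. Extend $\psi^*$ by zero on $[1,\infty)$.

*Lower bound on the mean.* Suppose $p+\delta<1$, and let $c=\exp\psi^*(p+\delta)$. Then $\int\min(f,c)\ge c(p+\delta)$, so Lemma 2 gives $\mathrm E_pw(\min(f,c))\ge c\delta$. Since $w(\min(f,c))\le\min(c,w(f))$, it follows that
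$$\Pr\nolimits_p\big(w(f)\ge c\delta/2\big)\ge\delta/2 .$$
Chebyshev's inequality now yields
$$\mathrm E_p\log w(f)\ge\psi^*(p+\delta)-\log(2/\delta)-\sqrt{2\operatorname{Var}_p(\log w(f))/\delta}.$$
This also holds when $p+\delta\ge1$, because $\log w\ge0$.

Integrate over $p\in[0,q]$. The first term contributes at least $q\,m_q(\psi)-R/2$. The second costs at most $R$. The third costs at most $R/\sqrt2$, by Cauchy–Schwarz and Lemma 3. The area identity gives
$$q\big(m_q(\psi)-\mathrm E_q\log v\big)\le3R . \tag{11}$$

*Upper deviations.* If $q\le\delta$, the lemma holds because $qL/2\le R/2$. Otherwise, Lemma 3 provides $p\in[q-\delta,q]$ with $\operatorname{Var}_p(\log v)\le R^2/4$.

Couple the random sets so that $\Lambda_p\subset\Lambda_q$, and let $X_p\ge X_q$ be the corresponding values of $\log v$. Abbreviate $m_p=m_p(\psi)$, and note that $m_p\ge m_q$. By (10),
$$\mathrm E(X_q-m_q)_+\le\mathrm E|X_p-\mathrm EX_p|+m_p-m_q\le R/2+m_p-m_q .$$
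Since $pm_p\le qm_q$, we have $q(m_p-m_q)\le(q-p)m_p\le R/2$. Hence $q\,\mathrm E(X_q-m_q)_+\le R$. Together with (11),
$$q\,\mathrm E|X_q-m_q|=2q\,\mathrm E(X_q-m_q)_++q(m_q-\mathrm EX_q)\le5R .\qquad∎$$

*Proof of Theorem 3.* For part 1, apply Lemma 1 to $\mu_1=(f+\eta)\,dx$ and $\mu_2=\mu+\eta\,dx$. The right side is zero and $v(\mu_2)\ge v(\mu_1)$, so the two errors agree almost surely. Letting $\eta\downarrow0$ along a sequence gives $v(\mu)=v(f)$. The bound on the mean is (10).

For part 2, let $g=\max(f,e^\psi)$. Then
$$|\log v(f)-\log v(e^\psi)|\le\log\frac{v(g)}{v(f)}+\log\frac{v(g)}{v(e^\psi)} .$$
Two applications of Lemma 1 give $q\,\mathrm E|\log v(f)-\log v(e^\psi)|\le\|\log f-\psi\|_1$. Add the bound of Lemma 4 and the bound $q|m_q(\log f)-m_q(\psi)|\le\|\log f-\psi\|_1$.

For part 3, let $\phi_1$ be any Lipschitz function. Apply part 2 with $\psi=M\phi_1$ and $L=O(M)$, and divide by $M$. Since $m_q$ is positively homogeneous and continuous on $L^1$,
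$$\limsup_{M\to\infty}\mathrm E\big|M^{-1}\log v(\mu_M)-m_q(\phi)\big|\le\frac2q\|\phi-\phi_1\|_1 .$$
Lipschitz functions are dense in $L^1(\mathbb T)$, so the limit is zero. ∎

### A.4 Proof of Theorem 4

*Part 2.* Let $M=\log(1/\eta)\ge1$. The functions $M^{-1}\log(f+\eta)$ lie between $-1$ and $\log(1+f)$, and converge pointwise to $\phi=-\mathbf 1_{\{f=0\}}$. They therefore converge in $L^1$. Since $m_q(\phi)=-(1-b/q)_+$, the claim follows from part 3 of Theorem 3.

*Part 1.* If $q>b$, part 2 shows that $v(\mu+\eta\,dx)\to0$ in probability. Since $v(\mu)\le v(\mu+\eta\,dx)$, we get $v(\mu)=0$ almost surely.

If $q<b$, apply the trace bound to $\min(f,c)$ with $c=f^*(q)>0$. This gives
$$(1-q)\,\mathrm Ev(\mu)\ge\int\min(f,c)-cq=\int_q^1f^*>0 .$$

*Part 3.* Let $F$ be the compact set, and let $F_\epsilon$ be its closed $\epsilon$-neighborhood. Choose $\epsilon\in(0,1/4)$ and $p_0$ with $|F_{2\epsilon}|<p_0<q$.

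Take a maximizer $g$ in (5), and convolve the measure $g\mu$ with $(2\epsilon)^{-1}\mathbf 1_{[-\epsilon,\epsilon]}$. The resulting function $h$ is supported on $F_\epsilon$ and satisfies
$$\hat h|_T=0,\qquad \hat h(0)=\int g\,d\mu,\qquad \int|h|^2\le\frac{\mu(\mathbb T)}{2\epsilon}.$$
By (5) again, $d(\mu,T)\le\frac{\mu(\mathbb T)}{2\epsilon}\,d(\mathbf 1_{F_\epsilon},T)$ for every $T$.

Let $\phi:\mathbb T\to[0,1]$ be $(1/\epsilon)$-Lipschitz, equal to $1$ on $F_\epsilon$ and to $0$ off $F_{2\epsilon}$. For every $M>0$,
$$v_B(\mu)\le\frac{\mu(\mathbb T)}{2\epsilon}\,e^{-M}\,v_B(e^{M\phi}). \tag{12}$$
Put $X=\log v_B(e^{M\phi})$. Use the equality in (8) with $K=B$ and the monotonicity of $v_B$ in $B$, then (9) with $\mu_1=dx$, and then (3). This gives
$$p\,\mathrm E_pX\le\frac1B\log\det\Gamma^B(e^{M\phi})\le M|F_{2\epsilon}|+\frac{M^2}{\epsilon^2B}.$$

Take $M=\gamma B$, with $\gamma>0$ so small that $\theta=(|F_{2\epsilon}|+\gamma/\epsilon^2)/p_0<1$. Then $\mathrm E_pX\le\theta M$ for all $p\in[p_0,q]$. By Lemma 3, some such $p$ has $\operatorname{Var}_pX=O(B\log B)$. Monotonicity in $p$ and Chebyshev's inequality give
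$$\Pr\nolimits_q\Big(X>\frac{1+\theta}2M\Big)=O\Big(\frac{\log B}B\Big).$$
These probabilities are summable over $B=2^i$. By the Borel–Cantelli lemma, (12) and monotonicity in $B$,
$$\limsup_{B\to\infty}B^{-1}\log v_B(\mu)\le-\frac{(1-\theta)\gamma}4\qquad\text{almost surely.}\qquad∎$$

### A.5 Proofs of the Corollaries

*Corollary 1.* Apply Theorem 4 to each of the finitely many units. Convergence in mean holds because $v_B(\mu_u)\le\mu_u(\mathbb T)$. In part 3, the exponent of a finite sum with fixed positive weights is the smallest of the exponents. ∎

*Corollary 2.* Treat each unit separately. An expert consists of a window $B$ and, for each $T\subset[-B,-1]$, a polynomial $Q_T\in\operatorname{span}\{e_t:t\in T\}$ with rational coefficients. When the logged lags in its window form the set $T$, the expert applies the coefficients of $Q_T$ to the logged rewards and clips the result to $[0,1]$. There are countably many experts. Give them positive weights $\omega_i$ that sum to one.

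Predict with the exponentially weighted average at learning rate $1/2$, updating only in intervals where the unit is logged. The squared loss on $[0,1]$ is $\frac12$-exp-concave. On those intervals, the total loss therefore exceeds that of expert $i$ by at most $2\log(1/\omega_i)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

Being logged in interval $k$ is independent of $r_k$ and of all predictions for that interval. Taking expectations gives
$$\sum_{k\le K}\mathrm E(r_k-\hat r_k)^2\le\sum_{k\le K}\mathrm E\big(r_k-\hat r_k^{(i)}\big)^2+\frac2{q_u}\log\frac1{\omega_i}.$$
Clipping can only reduce the loss. Without clipping, the average expected loss of an expert tends to $\mathrm E\int|1-Q_{\Lambda\cap[-B,-1]}|^2d\mu_u$. The infimum of this limit over experts is $\inf_B\mathrm Ev_B(\mu_u)=\mathrm Ev(\mu_u)$. The variance bound in part 1 of Appendix A.1 holds for any proxy built from old data, and summing it over the units completes the proof. ∎
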